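\documentclass{elsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[english]{babel}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\abs}[1]{{\left|#1\right|}}
\newcommand{\np}{\textbf{NP}}
\newcommand{\pp}{\textbf{PP}}
\newcommand{\entr}[1]{\mathcal{E}\pr{#1}}
\newcommand{\F}{\mathbb{F}}

\newtheorem{prb}{Problem}
\newenvironment{problem}[1]{\begin{prb}\textup{\textbf{(#1)}}}{\end{prb}}

\begin{document}
\begin{frontmatter}

\title{Tight Conditional Lower Bounds for Queries Based on All Small Itemsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the maximal frequency of a conjunction of $m$ items when consistent frequencies are known for all itemsets of size at most $k$ over $K$ items. Linear Programming finds it in time $2^K$ times a polynomial in the input size. A simple formula that ignores the items outside the query estimates it within the error of the best degree-$k$ approximation of the conjunction. We show that, under the Strong Exponential Time Hypothesis, there is no trade-off between these two methods. For every $\varepsilon>0$ there are $k_0$ and $\delta>0$ such that, for $k_0\le k<m\le\delta K$, no smaller error can be guaranteed in time $O(2^{(1-\varepsilon)K})$. The same holds for the Maximum Entropy estimate, up to a factor $1-2^{-\delta K}$ in the error. Under the Exponential Time Hypothesis we obtain the bound $2^{\Omega(K)}$ for all $2\le k<m\le\delta K$.
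\end{abstract}
\end{frontmatter}

\section{Introduction}
Suppose that each of the events $a$, $b$ and $c$ has probability $1/2$ and that each pair of them has probability $1/4$. Then $P(a\land b\land c)$ can be any number in $[0,1/4]$, so the guess $1/8$ is wrong by at most $1/8$. Other events may tell us more. If there is an event $d$ with $P(d)=P(a\land d)=P(b\land d)=P(c\land d)=1/4$, then $P(a\land b\land c)$ must be $1/4$. How much work is needed to take advantage of such outside events?

In general we have $K$ events, called items, and a conjunctive query $B$ of $m$ items. The probabilities of conjunctions are called itemset frequencies. Tatti~\cite{tatti06complexity} considered consistent frequencies on an antimonotonic family of itemsets. He proved that comparing the maximal frequency of $B$ with a threshold is \np-complete, and that the same task for the Maximum Entropy estimate is \pp-hard. His instances use a sparse family of itemsets of size at most four, and the answers to be told apart may differ by an exponentially small amount. This leaves three hopes for an algorithm: we could supply many more itemsets, accept an approximate answer, or allow a moderately exponential running time. We show how little can be gained by doing all three at once.

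We supply \emph{all} itemsets of size at most $k$, where $k$ may be linear in $K$. Two methods are then available. The first is the linear program of Hailperin~\cite{hailperin65}, which gives the exact answer in time $2^K$ times a polynomial in the input size. The second discards the items outside $B$ and applies approximate inclusion--exclusion~\cite{linial90}. It takes polynomial time and errs by at most $W(m,k)/2$, where $W(m,k)$ is the largest width that the interval of $B$ can have. In the example above, $W(3,2)=1/4$.

Our main result (Theorem~\ref{thr:max}) says that any improvement on the error of the second method costs essentially the running time of the first. Assume the Strong Exponential Time Hypothesis and let $\varepsilon>0$. There are $k_0$ and $\delta>0$ such that, for $k_0\le k<m\le\delta K$, time $O(2^{(1-\varepsilon)K})$ does not suffice to tell whether the possible frequencies of $B$ form the single point $0$ or the whole interval $[0,W(m,k)]$. The gap is the largest possible, and so is the base $2$. For all $k\ge2$ we get the same gap and a bound $2^{\Omega(K)}$ from the Exponential Time Hypothesis. Almost the same gap holds for the Maximum Entropy estimate (Theorem~\ref{thr:entropy}). For queries of fixed size, the results extend to every boolean query and to all frequencies inside $B$ that leave the query undetermined (Theorem~\ref{thr:every}).

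The difficulty is that a reduction must write down the frequencies of all small itemsets without knowing a satisfying assignment. These frequencies have to verify the assignment and yet reveal nothing about it. We use ideas from zero-knowledge proofs, as Broadbent and Grilo~\cite{broadbent22} did for quantum marginals. To obtain the right exponent, we need an encoding that spends only $1+\varepsilon$ items per variable and withstands itemsets of linear size. Section~\ref{sec:related} gives a detailed comparison with earlier work.

\section{Preliminaries}
An \emph{item} is a binary random variable and an \emph{itemset} is a set of items. The number of items is $K$. The \emph{frequency} of an itemset $I$ under a distribution $p$ on $\set{0,1}^K$ is the probability $p(I=1)$ that all its items equal $1$. The \emph{complete family of depth $k$} consists of all itemsets with at most $k$ items. It has $N=\sum_{j\le k}\binom Kj$ members. A distribution \emph{satisfies} a vector $\theta$ indexed by this family if $p(I=1)=\theta_I$ for every member $I$. The vector is \emph{consistent} if some distribution satisfies it. The frequencies that such distributions give to a query form the \emph{interval} of the query.

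A real function of $j$ items is a multilinear polynomial of degree at most $j$. The expectation of a polynomial of degree at most $k$ is obtained by replacing each monomial with its frequency. It is therefore the same for all distributions satisfying $\theta$.

Logarithms are to base $2$, and $\entr{p}$ is the entropy of $p$. Circuits have gates of fan-in at most two. We write $\#R$ for the number of satisfying assignments of a formula $R$. We call $R$ a \emph{$(c,\Delta)$-formula} if it is in conjunctive normal form, has at most $c$ literals per clause, and has at most $\Delta n$ clauses, where $n$ is the number of variables. Variables that occur in no clause are allowed, and we call them \emph{dummy} variables.

By the Sparsification Lemma~\cite{ipz01}, the Exponential Time Hypothesis and its strong version~\cite{ip01} can be stated as follows. All algorithms are deterministic.
\begin{description}
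\item[ETH.] There are $\gamma_0>0$ and $\Delta$ such that satisfiability of $(3,\Delta)$-formulae cannot be decided in time $O(2^{\gamma_0n})$.
\item[SETH.] For every $\varepsilon>0$ there are $c$ and $\Delta$ such that satisfiability of $(c,\Delta)$-formulae cannot be decided in time $O(2^{(1-\varepsilon)n})$.
\end{description}

\section{Estimating from the Query Items is Easy}
We consider the following problem of~\cite{tatti06complexity}, restricted to complete families.

\begin{problem}{MaxQuery}
The input consists of rational and consistent frequencies $\theta$ for the complete family of depth $k$ on $K$ items, and an itemset $B$ of size $m>k$. Find the right endpoint of the interval of $B$.
\end{problem}

This is a linear program whose dual has $N$ variables and $2^K$ constraints. The ellipsoid method~\cite{gls88}, with separation by exhaustive search, solves it in time $2^K$ times a polynomial in the input size.

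Let $W(m,k)$ be the maximum of $\mu_1(B=1)-\mu_0(B=1)$ over all pairs of distributions on $\set{0,1}^m$ that have the same frequencies up to depth $k$. It is known that $W(m,k)=\exp(-\Theta(k^2/m))$~\cite{linial90,kahn96,bcwz99}, although our proofs do not use this estimate. The facts in this section are standard (see~\cite{linial90,sherstov09}), and we prove them in the form that we need.

For $y\in\set{0,1}^m$, let $t(y)$ be the number of zeros in $y$. A distribution is \emph{symmetric} if the probability of $y$ depends only on $t(y)$.

\begin{lem}
\label{lem:extremal}
Let $2\le k<m$. In time polynomial in $m$ we can compute $W(m,k)$ and two rational distributions $\alpha_0,\alpha_1$ on $\set{0,\ldots,m}$, with disjoint supports $J_0,J_1$, such that the following hold.
\begin{enumerate}
\item[(a)] $\alpha_0(0)=0$ and $\alpha_1(0)=W(m,k)>0$.
\item[(b)] The symmetric distributions $\mu_0,\mu_1$ under which $t$ has the laws $\alpha_0,\alpha_1$ have the same frequencies $\eta$ up to depth $k$.
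\item[(c)] If a distribution satisfies $\eta$ and has $t\in J_0\cup J_1$ with probability $1$, then the law of $t$ is $(1-\lambda)\alpha_0+\lambda\alpha_1$ for some $\lambda\in[0,1]$.
\end{enumerate}
\end{lem}
\begin{pf}
By averaging over permutations of the items, we may restrict the definition of $W(m,k)$ to symmetric distributions. For these, the frequency of an itemset of size $j$ is the expectation of $\binom{m-t}{j}/\binom mj$, which is a polynomial of degree exactly $j$ in $t$. Thus $W(m,k)$ is the maximum of $\alpha_1(0)-\alpha_0(0)$ over non-negative vectors that both sum to $1$ and have equal moments of orders $1,\ldots,k$. This linear program has $k+2$ equations. We compute a basic optimal solution, which has at most $k+2$ non-zero entries.

The maximum is positive, because the weights $2^{-k}\binom{k+1}{t}$ on odd $t$ and on even $t$ form a feasible pair. Hence $\psi=\alpha_1-\alpha_0$ is a non-zero vector in the kernel of the Vandermonde matrix $(t^j)$, where $0\le j\le k$ and $0\le t\le m$. Any $k+1$ columns of this matrix are independent. So $\psi$ has exactly $k+2$ non-zero entries and the supports are disjoint, which gives (a) and (b). For the same reason, every kernel vector supported on $J_0\cup J_1$ is a multiple of $\psi$. The law in (c) is thus $\alpha_0+\lambda\psi$, and non-negativity gives $0\le\lambda\le1$.
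\end{pf}

\begin{thm}
\label{thr:easy}
From the frequencies of the subsets of $B$ of size at most $k$, we can compute in polynomial time a number that is within $W(m,k)/2$ of every point of the interval of $B$.
\end{thm}
\begin{pf}
Use Linear Programming to find a polynomial $Q$ of degree at most $k$ that is closest to the indicator of $t=0$ in the maximum norm on $\set{0,\ldots,m}$. By duality, the distance is the maximum of $\psi(0)$ over the kernel vectors with $\sum_t\abs{\psi(t)}=1$. The positive and negative parts of such a vector have mass $1/2$ each, so the distance is $W(m,k)/2$. The function $Q(t(y))$ has degree at most $k$ in the items of $B$, and we output its expectation.
\end{pf}

\section{Small Itemsets Can Verify a Secret}
In this section we show how frequencies can enforce constraints on bits that they do not reveal. Fix integers $a,L\ge2$. A \emph{system} has a vector $u$ of \emph{public} bits, a vector $w$ of $h$ \emph{secret} bits, and $s$ \emph{groups} of constraints. A group has at most $L$ constraints, and a constraint is a boolean condition on at most $a$ bits. A \emph{solution} is a pair $(u,w)$ that meets all the constraints.

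The important point in the next lemma is that, for large $k$, a group of $L$ constraints costs only $O(\log L)$ items.

\begin{lem}
\label{lem:hide}
Given a system and $k\ge2$, we can define a set $Z$ of new items, and a set $\Gamma(u,w)\subseteq\set{0,1}^Z$ for each solution $(u,w)$, with the following properties.
\begin{enumerate}
\item[(a)] The sets $\Gamma(u,w)$ are non-empty and have equal sizes. For a fixed $u$ they are pairwise disjoint.
\item[(b)] There is a polynomial $T(u,z)$ of degree at most $k$ that is non-negative on binary vectors. It vanishes exactly when $z\in\Gamma(u,w)$ for some solution $(u,w)$.
\item[(c)] For each $S\subseteq Z$ with $\abs S\le k$ there is a function $\phi_S(u)$ that depends only on the public bits of at most $\abs S$ groups. For every solution $(u,w)$, the frequency of $S$ under the uniform distribution on $\Gamma(u,w)$ is $\phi_S(u)$. The table of $\phi_S$ is rational and can be computed in time $2^{O(k)}$ times a polynomial in the size of the system.
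\item[(d)] We have $\abs Z=O(h+s+k)$. If $k\ge k_0(a,L)$, then
\[
\abs Z\le C_a\pr{(h+s)\log L+k},
\]
where $C_a$ depends only on $a$.
\end{enumerate}
The constants in the $O$-notation depend on $a$ and $L$.
\end{lem}
\begin{pf}
Set $\tau=20a$ and $D=a\tau+1$. Let $P$ be the least prime larger than $D$ and $L$. Put $\omega=\lceil\log(2P)\rceil$ and $k_0=10a\omega$. If $k<k_0$, we use $\tau=k$ instead and define $D$ and $P$ from this value. We first describe a collection of integer variables and then turn them into items.

\emph{Step 1: Shares.}
For each secret bit $w_\ell$ we introduce $D$ \emph{shares} $w_\ell^{(1)},\ldots,w_\ell^{(D)}$ in the field $\F_P$. By Lagrange interpolation, there are $\kappa_1,\ldots,\kappa_D\in\F_P$ such that $f(0)=\sum_i\kappa_if(i)$ for every polynomial $f$ of degree at most $a\tau$. We impose three kinds of equations over $\F_P$.

First, for each $\ell$ we take $D-\tau-1$ homogeneous linear equations stating that $w_\ell^{(i)}=f_\ell(i)$ for some polynomial $f_\ell$ of degree at most $\tau$. Second, for each $\ell$ we require
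\begin{equation}
\sum_i\kappa_i\,w_\ell^{(i)}\bigl(w_\ell^{(i)}-1\bigr)=0.
\label{eq:boolean}
\end{equation}
Given the first equations, this says that $w_\ell=f_\ell(0)$ is $0$ or $1$. Third, represent each constraint by the multilinear polynomial $V$ that is $1$ when the constraint fails and $0$ when it holds. For each group we require
\[
\sum_i\ \sum_{V\text{ in the group}}\kappa_i\,V\bigl(u,w^{(i)}\bigr)=0.
\]
Each $V$ has degree at most $a$, so the left side is the number of constraints of the group that fail on $(u,w)$, taken modulo $P$. Since $L<P$, the equation says that none fails.

Hence the shares satisfy all the equations exactly when they come from polynomials $f_\ell$ of degree at most $\tau$ whose constant terms, together with $u$, form a solution. Each solution has $P^{\tau h}$ such sharings.

Every equation has the form $o_1+\cdots+o_D=0$, where $o_i$ is a sum of at most $L$ \emph{terms}. A term is a function of at most $a$ quantities, each of which is a public bit or a share with upper index $i$. Public bits occur only in the equations of the groups.

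\emph{Step 2: Tables.}
For each equation we introduce a $D\times D$ table of \emph{entries} $g_{ij}$ and $2D$ \emph{carries} $e_i$, $e'_j$. Identify $\F_P$ with $\set{0,\ldots,P-1}$. Let $\tilde o_i$ be the integer obtained by reducing each term of $o_i$ modulo $P$ and adding the results as integers. We attach a \emph{check} to each row $i$ and each column $j$:
\begin{equation}
\sum_jg_{ij}-\tilde o_i-Pe_i=0,\qquad\qquad\sum_ig_{ij}-Pe'_j=0.
\label{eq:checks}
\end{equation}
These are equations over the integers. The shares, entries and carries are our \emph{variables}. Given $u$, an assignment to the variables is \emph{valid} if all checks hold and all shares and entries lie in $\set{0,\ldots,P-1}$.

The checks say that, modulo $P$, the table has row sums $o_i$ and column sums $0$. They also determine the carries, which then lie in $[-L,D]$. Such a table exists if and only if $\sum_io_i=0$ in $\F_P$. In that case, for any $i^*$ and $j^*$, the entries outside row $i^*$ and column $j^*$ can be chosen freely and determine the rest. Consequently every valid assignment belongs to a unique solution $(u,w)$, and all solutions have the same positive number of valid assignments.

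\emph{Step 3: A few lines reveal no secret.}
A \emph{line} is a row or a column of one table. Its \emph{contents} are the variables in its check. Its \emph{colour} is `row $i$' or `column $j$', regardless of the table, so there are $2D$ colours.

Fix a solution $(u,w)$ and draw one of its valid assignments uniformly. Let $\Lambda$ be a set of lines with at most $\tau$ different colours. We claim that their contents can be sampled from $O(\abs\Lambda)$ uniform elements of $\F_P$, knowing only the public bits in their checks.

Since $D>\tau$, we can choose a row index $i^*$ and a column index $j^*$ that do not occur among these colours. The shares in the lines of $\Lambda$ have at most $\tau$ different upper indices. A uniform polynomial of degree at most $\tau$ with a given constant term takes independent uniform values at any $\tau$ non-zero points. Hence these shares are independent and uniform, whatever $w$ is. The entries outside row $i^*$ and column $j^*$ of each table are also independent and uniform, and they are independent of the shares. In a row of $\Lambda$, the one remaining entry is determined by $o_i$, which we compute from the sampled shares and the public bits. In a column of $\Lambda$, the remaining entry is determined by the sum being $0$. The carries follow from Eq.~\ref{eq:checks}. This proves the claim.

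\emph{Step 4: The items when $k\ge k_0$.}
We assign each variable to one line that contains it. An entry goes to its row, a carry to its own line, and a share $w_\ell^{(i)}$ to row $i$ of the table of Eq.~\ref{eq:boolean}. The variable takes the colour of that line. We write it as a two's complement integer of $\omega$ bits. Put
\[
b=\lfloor k/(10a\omega)\rfloor\ge1,\qquad\beta=b\omega,\qquad\text{so that}\qquad10a\beta\le k<20a\beta.
\]
Split the variables of each colour into \emph{blocks} of $b$ variables, the last block possibly being smaller.

There is a $\beta\times5\beta$ matrix $H$ over $\F_2$ in which every non-empty sum of rows has more than $\beta$ ones. Indeed, a Hamming ball of radius $\beta$ in $\F_2^{5\beta}$ has at most $4^\beta(5/4)^{5\beta}<16^\beta$ points. While fewer than $\beta$ rows have been chosen, some vector is therefore at distance more than $\beta$ from their span. So $H$ can be found greedily in time $2^{O(k)}$.

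Each block receives $5\beta$ items. If their values form the vector $\zeta$, then the bits of the block are defined to be $H'\zeta$, where $H'$ consists of as many first rows of $H$ as the block has bits. Let $\Gamma(u,w)$ consist of the vectors $z$ that decode in this way to a valid assignment of $(u,w)$. The matrices $H'$ have full row rank, so (a) follows from Step~2.

Let $T$ be the sum of the squares of the left sides in Eq.~\ref{eq:checks}, plus the number of shares and entries that are out of range. Each left side is a sum of functions of at most $5a\beta$ bits of $(u,z)$. Its square has degree at most $10a\beta\le k$, however many summands it has. Each range condition depends on one block. This proves (b).

Let $S\subseteq Z$ with $\abs S\le k$. Call a block \emph{open} if $S$ contains more than $\beta$ of its items. Given the assignment, the blocks are encoded independently and uniformly. The rows of $H'$ together with any $\beta$ distinct unit vectors are linearly independent. Hence the items of $S$ in the blocks that are not open are uniform, and they are independent of the assignment and of the open blocks.

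There are fewer than $20a=\tau$ open blocks. They hold at most $\abs S$ variables, because each holds at most $b\le\beta$. These variables are assigned to at most $\abs S$ lines of at most $\tau$ colours. By Step~3 we can sample them, and then their encodings, from the public bits of at most $\abs S$ groups. This procedure is defined for all values of these public bits and has $2^{O(k)}$ equally likely runs. Enumerating the runs gives $\phi_S$ and proves (c).

There are at most $s+hD$ equations, and hence at most $hD+(s+hD)(D^2+2D)$ variables. The number of items is at most $5\omega$ per variable, plus $2D\cdot5\beta\le Dk$ for the last blocks. Here $D$ depends only on $a$, and $P\le2\max(D,L)$. This proves (d).

\emph{Step 5: The items when $k<k_0$.}
Now $k$, $D$ and $P$ are bounded in terms of $a$ and $L$. For each line, list the ways of giving values to the variables and public bits of its check so that the check holds and the shares and entries are in range. Introduce one item for each of them. This gives $O(h+s)$ items. A valid assignment is encoded by setting to $1$ exactly the items that agree with it and with $u$. Let $\Gamma(u,w)$ be the set of encodings of the valid assignments of $(u,w)$. Every variable occurs in a line, so the encoding is injective and (a) holds.

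The polynomial $T$ is a sum of three kinds of non-negative quadratic terms. For each line we take the square of one minus the sum of its items. For any two items that disagree on a variable we take their product. For each item and each public bit that it specifies, we take the product of the item and the indicator that the bit has the other value. This gives (b). Finally, $S$ concerns at most $\abs S\le k=\tau$ lines, so (c) follows from Step~3.
\end{pf}

\section{A Formula Costs About One Item per Variable}
We cannot afford to make the variables of a formula secret, since each secret bit costs many items. Instead, we publish the variables under a mask and keep only a short seed of the mask secret. The following lemma provides the mask.

\begin{lem}
\label{lem:mask}
Let $n,k'\ge1$ and $h=\lceil12\sqrt{nk'}\rceil$. There is an $n\times h$ matrix $M$ over $\F_2$ with at most four ones per row such that every set of at most $k'$ rows is linearly independent. It can be found in time polynomial in $h$ and $\sum_{j\le k'}\binom nj$.
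\end{lem}
\begin{pf}
Let each row be the sum of four independent uniform unit vectors. If $j$ given rows sum to zero, then their $4j$ unit vectors can be matched into equal pairs. This has probability at most $(4j)^{2j}h^{-2j}$. The expected number of non-empty sets of at most $k'$ rows that sum to zero is thus at most
\[
\sum_{j=1}^{k'}\pr{\frac{3n}{j}\cdot\frac{16j^2}{h^2}}^j\le\sum_{j\ge1}3^{-j}<1.
\]
We fix the unit vectors one at a time without increasing the conditional expectation of this number. For a given set of rows, the conditional probability is the probability that a random walk on $\set{0,1}^h$, started at a known point, is at the origin after a known number of steps. It can be computed in polynomial time by dynamic programming on the Hamming weight.
\end{pf}

We can now give the main construction. It lets the satisfiability of a formula decide which marginal distributions are possible on $B$.

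\begin{thm}
\label{thr:core}
For all $c,\Delta\ge1$ and $\varepsilon>0$ there are constants $k_0$ and $C\ge1$ with the following property. Suppose that we are given a $(c,\Delta)$-formula $R$ with $n$ variables, integers $2\le k<m$, an itemset $B$ of size $m$, and sets $G_0,G_1\subseteq\set{0,1}^m$ recognised by circuits with $s$ gates in total. Suppose also that we are given rational frequencies $\eta$ on $B$ up to depth $k$ that are satisfied by some distribution supported on $G_0$. Define
\[
\nu(y)=\mathbf 1_{G_0}(y)+\#R\cdot\mathbf 1_{G_1}(y).
\]
Then we can extend $\eta$ to rational and consistent frequencies $\theta$ for the complete family of depth $k$ on $K$ items so that the following hold.
\begin{enumerate}
\item[(a)] $K\le C(n+m+s)$. If $k\ge k_0$, then $K\le(1+\varepsilon)n+C(m+s)$.
\item[(b)] A distribution $\mu$ on $\set{0,1}^m$ is the marginal on $B$ of a distribution satisfying $\theta$ if and only if $\mu$ satisfies $\eta$ and $\nu$ is positive on the support of $\mu$.
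\item[(c)] For such $\mu$, the largest entropy of a distribution that satisfies $\theta$ and has the marginal $\mu$ is
\[
\entr{\mu}+\sum_{y:\,\mu(y)>0}\mu(y)\log\nu(y)
\]
plus a number that does not depend on $\mu$.
\end{enumerate}
The construction takes time polynomial in $N=\sum_{j\le k}\binom Kj$ and the size of its input. The degree of the polynomial depends only on $c$, $\Delta$ and $\varepsilon$.
\end{thm}
\begin{pf}
Set $a=5c+1$ and take $C_a$ from Lemma~\ref{lem:hide}. Choose $L\ge2$ so that $C_a(\Delta+1)(\log L)/L\le\varepsilon/2$, and let $k_0=k_0(a,L)$. Take the $n\times h$ matrix $M$ of Lemma~\ref{lem:mask} with $k'=cLk$. A set of at most $k'$ rows is a union of $cL$ sets of at most $k$ rows, and we will have $K\ge n$. So $M$ is found in time $N^{O(1)}$.

\emph{The system.}
The public bits are the values $y\in\set{0,1}^m$ of $B$ and a vector $v\in\set{0,1}^n$. The secret bits are a seed $r\in\set{0,1}^h$, a switch $\sigma$, a copy of $y$, and one bit for each gate of the two circuits. We use the abbreviation
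\[
x=v\oplus Mr.
\]
Each $x_i$ is a function of one public bit and at most four secret bits.

For each clause of $R$ we require that $\sigma=1$ implies that $x$ satisfies the clause. For each $i$ we require that $\sigma=0$ implies $x_i=0$. Each of these constraints involves at most $a$ bits. We pack them into at most $(\Delta+1)n/L+1$ groups.

Each of the remaining constraints forms a group of its own. There are $m$ constraints saying that the bits of the copy equal those of $y$, and $s$ constraints saying that the gates are evaluated correctly on the copy. One last constraint says that the circuit of $G_\sigma$ accepts. Note that every group contains at most one bit of $y$ and at most $cL$ bits of $v$.

Call $(\sigma,x)$ \emph{admissible} for $y$ if either $\sigma=0$, $y\in G_0$ and $x=0$, or $\sigma=1$, $y\in G_1$ and $x$ satisfies $R$. There are $\nu(y)$ admissible pairs. The solutions with a given $y$ correspond bijectively to the choices of an admissible pair and an arbitrary seed $r$.

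\emph{The items.}
Apply Lemma~\ref{lem:hide} to this system. Our items are the bits of $y$, the bits of $v$, and $Z$. For $k\ge k_0$ we get
\[
K\le n+m+C_a\pr{\pr{\frac{(\Delta+1)n}{L}+12\sqrt{cLnk}+2m+2s+4}\log L+k}.
\]
The term with $\Delta$ contributes at most $\varepsilon n/2$. The square root contributes $A\sqrt{nk}$ for a constant $A$, which is at most $\varepsilon n/2+A^2k/(2\varepsilon)$. Since $k<m$, this proves the second bound in (a). The first bound follows in the same way from the first bound in Lemma~\ref{lem:hide}(d).

\emph{The frequencies.}
Let $\Omega_y=\set{(v,z)\mid T(y,v,z)=0}$. By parts (a) and (b) of Lemma~\ref{lem:hide},
\begin{equation}
\abs{\Omega_y}=\nu(y)\,2^h\abs\Gamma,
\label{eq:count}
\end{equation}
where $\abs\Gamma$ is the common size of the sets $\Gamma(u,w)$. If $\nu(y)>0$, a uniform element of $\Omega_y$ is obtained as follows. Choose an admissible pair and a seed uniformly and independently, set $v=x\oplus Mr$, and choose $z$ uniformly from the set $\Gamma$ of the resulting solution.

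Consider an itemset $I=Y\cup X\cup S$ of size at most $k$, where $Y$, $X$ and $S$ are its parts in $y$, $v$ and $Z$. Given the solution, the probability of $I=1$ is
\begin{equation}
\prod_{i\in Y}y_i\cdot\prod_{i\in X}v_i\cdot\phi_S(y,v).
\label{eq:local}
\end{equation}
This expression involves no secret bits. It involves at most $\abs Y+\abs S\le k$ bits of $y$ and at most $\abs X+cL\abs S\le k'$ bits of $v$. The corresponding rows of $M$ are independent, so these bits of $v$ are jointly uniform for every fixed $x$.

Let $F_I(y)$ be the average of Eq.~\ref{eq:local} over uniform $v$. We have shown that, whenever $\nu(y)>0$, the frequency of $I$ under the uniform distribution on $\set y\times\Omega_y$ is $F_I(y)$. The function $F_I$ depends on at most $k$ bits of $y$. We expand it as a multilinear polynomial and define $\theta_I$ by replacing each monomial with its frequency in $\eta$. In particular, $\theta_I=\eta_I$ for $I\subseteq B$. Each frequency takes time $2^{O(k)}$ times a polynomial, and $2^k\le N$. This gives the stated running time.

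\emph{The marginals.}
Suppose that $\mu$ satisfies $\eta$ and that $\nu>0$ on its support. Define $p_\mu$ by drawing $y$ from $\mu$ and then $(v,z)$ uniformly from $\Omega_y$. Then $p_\mu(I=1)=\sum_y\mu(y)F_I(y)=\theta_I$, so $p_\mu$ satisfies $\theta$. By the assumption on $\eta$, such a $\mu$ exists whether or not $R$ is satisfiable. Hence $\theta$ is consistent.

Conversely, let $q$ satisfy $\theta$. The polynomial $T$ has degree at most $k$ and has expectation $0$ under $p_\mu$. So it also has expectation $0$ under $q$. As $T$ is non-negative, we have $(v,z)\in\Omega_y$ with probability $1$ under $q$. By Eq.~\ref{eq:count}, $\nu$ is positive on the support of the marginal of $q$. This marginal satisfies $\eta$, and (b) follows.

If $q$ has the marginal $\mu$, then the chain rule gives $\entr q\le\entr\mu+\sum_y\mu(y)\log\abs{\Omega_y}$, with equality for $q=p_\mu$. Together with Eq.~\ref{eq:count}, this proves (c).
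\end{pf}

We may increase $K$ by adding items of frequency $0$. This does not affect (b) or (c).

\section{Maximal Frequency Query is SETH-hard to Approximate}
A \emph{shape} is a pair of integer functions $k=k(K)$ and $m=m(K)$ computable in time polynomial in $K$. An instance on $K$ items has this shape if its depth is $k(K)$ and its query has $m(K)$ items. Inequalities about a shape are required only for large $K$. We prove lower bounds for each shape separately, using the following decision problem.

\begin{problem}{GapQuery}
The input is an instance of \textsc{MaxQuery} in which the interval of $B$ is promised to be either $\set0$ or $[0,W(m,k)]$. Decide which is the case.
\end{problem}

An algorithm for \textsc{MaxQuery} with additive error less than $W(m,k)/2$ solves \textsc{GapQuery}, since we can compare its output with $W(m,k)/2$. By Theorem~\ref{thr:easy}, the error $W(m,k)/2$ itself is attainable in polynomial time.

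\begin{thm}
\label{thr:max}
The following lower bounds hold for \textsc{GapQuery}.
\begin{enumerate}
\item[(a)] Assume SETH. For every $0<\varepsilon<1$ there are $k_0$ and $\delta>0$ such that, for every shape with $k_0\le k<m\le\delta K$, the problem cannot be solved in time $O(2^{(1-\varepsilon)K})$.
\item[(b)] Assume ETH. There are $\gamma,\delta>0$ such that, for every shape with $2\le k<m\le\delta K$, the problem cannot be solved in time $O(2^{\gamma K})$.
\item[(c)] For all constants $2\le k<m$, the problem is \np-hard.
\end{enumerate}
Parts (a) and (b) hold already for instances whose size is $N^{O(1)}$ and is at most the square root of the time bound.
\end{thm}
\begin{pf}
Let $R_0$ be a $(c,\Delta)$-formula with $n$ variables. In each part we choose $K$ as a function of $n$, and the shape then fixes $k$ and $m$. Let $R$ be $R_0$ with
\[
d=m+\lceil\delta K\rceil
\]
dummy variables added. These variables are needed only in the next section.

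Take $J_0$, $J_1$ and $\eta$ from Lemma~\ref{lem:extremal}, and put $G_i=\set{y\mid t(y)\in J_i}$. These sets have circuits with $O(m)$ gates: a tree of adders computes $t(y)$ in binary, and a decoder tests membership in $J_i$. The distribution $\mu_0$ satisfies $\eta$ and is supported on $G_0$. So Theorem~\ref{thr:core} applies and gives consistent frequencies $\theta$.

If $R_0$ is unsatisfiable, then every possible marginal on $B$ is supported on $G_0$. Since $0\notin J_0$, the interval of $B$ is $\set0$. If $R_0$ is satisfiable, then the possible marginals are the distributions on $G_0\cup G_1$ that satisfy $\eta$. They include $\mu_0$ and $\mu_1$, and by Lemma~\ref{lem:extremal}(c) the interval is exactly $[0,W(m,k)]$.

It remains to choose the parameters. We use the bound $N\le2^{H_2(\delta)K}$ for $\delta\le1/2$, where $H_2$ is the binary entropy function. The hidden constants below do not depend on $\delta$.

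For (a), take the $c$ and $\Delta$ that SETH provides for $\varepsilon/2$. Apply Theorem~\ref{thr:core} with $\varepsilon/4$, which fixes $k_0$. Let $K=\lfloor(1+\varepsilon/2)n\rfloor$. The construction uses at most
\[
(1+\varepsilon/4)(n+d)+O(m)=(1+\varepsilon/4)n+O(\delta K)
\]
items. For small $\delta$ and large $n$ this is at most $K$, and we pad the instance to exactly $K$ items. The instance is built in time $N^{O(1)}$, apart from a polynomial in $K$ for evaluating the shape. For small $\delta$ this is at most $2^{(1-\varepsilon)K/2}$. An algorithm with running time $O(2^{(1-\varepsilon)K})$ would thus decide $R_0$ in time $O(2^{(1-\varepsilon/2)n})$, contrary to SETH.

For (b), take $c=3$ and the constants $\Delta$ and $\gamma_0$ of ETH. Apply Theorem~\ref{thr:core} with $\varepsilon=1$, and let $K=\lceil2Cn\rceil$ and $\gamma=\gamma_0/(3C)$. For small $\delta$, the construction uses $Cn+O(\delta K)\le K$ items and takes time at most $2^{\gamma K/2}$. Since $\gamma K\le\gamma_0n$, an algorithm with running time $O(2^{\gamma K})$ would contradict ETH.

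For (c), every instance of \textsc{3SAT} becomes a $(3,1)$-formula when enough dummy variables are added. We use the reduction of (b) with $\Delta=1$. It takes polynomial time because $k$ is constant.
\end{pf}

In particular, assume SETH and consider any shape with $k\to\infty$ and $k<m=o(K)$. The hard instances then have size $2^{o(K)}$. So the factor $2^K$ in the running time of Linear Programming cannot be replaced by $2^{(1-\varepsilon)K}$ for any $\varepsilon>0$, even if we only ask for an error below $W(m,k)/2$.

If we exchange $G_0$ and $G_1$ in the proof, the two intervals become $\set{W(m,k)}$ and $[0,W(m,k)]$. Hence the same bounds hold for the minimal frequency.

\section{MaxEnt Frequency Query is SETH-hard to Approximate}
The Maximum Entropy estimate usually lies inside the interval, so hardness of the endpoints does not by itself carry over to it. The dummy variables push the estimate towards an endpoint.

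\begin{problem}{EntrQuery}
The input is as in \textsc{MaxQuery}. Find the frequency of $B$ under the distribution that has the largest entropy among those satisfying $\theta$.
\end{problem}

Theorem~\ref{thr:easy} solves this problem too with error at most $W(m,k)/2$.

\begin{thm}
\label{thr:entropy}
Parts (a) and (b) of Theorem~\ref{thr:max} hold, with the same hypotheses and shapes, for the problem of deciding whether the answer to \textsc{EntrQuery} is $0$ or at least $(1-2^{-\delta K})W(m,k)$. Hence they hold for solving \textsc{EntrQuery} with error less than $(1-2^{-\delta K})W(m,k)/2$.
\end{thm}
\begin{pf}
We use the instances from the proof of Theorem~\ref{thr:max}. If $R_0$ is unsatisfiable, the answer is $0$. Otherwise $\#R\ge2^d$. Let $\mu$ be the marginal on $B$ of the Maximum Entropy distribution, and put $\lambda=\mu(G_1)$. The sets $G_0$ and $G_1$ are disjoint. So Theorem~\ref{thr:core}(c) shows that $\mu$ maximises $\entr\mu+\lambda\log\#R$ among the possible marginals.

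By Lemma~\ref{lem:extremal}(c), the number $\lambda$ determines the law of $t$. For a given law of $t$, the symmetric distribution has the largest entropy. Hence $\mu=(1-\lambda)\mu_0+\lambda\mu_1$, and $\lambda$ maximises
\[
H_2(\lambda)+(1-\lambda)\entr{\mu_0}+\lambda\pr{\entr{\mu_1}+\log\#R}
\]
over $[0,1]$. The derivative vanishes at the maximum, which gives
\[
\log\frac{1-\lambda}{\lambda}=\entr{\mu_0}-\entr{\mu_1}-\log\#R\le m-d\le-\delta K.
\]
Therefore the frequency of $B$ is $\lambda W(m,k)\ge(1-2^{-\delta K})W(m,k)$.
\end{pf}

\section{Every Undetermined Query is Hard}
So far we have chosen the frequencies inside $B$ to be the worst possible. One might hope that the outside items are easier to use for other frequencies or for other queries. For queries of fixed size this is not so.

\begin{thm}
\label{thr:every}
Fix $2\le k<m$, an itemset $B$ of size $m$, rational and consistent frequencies $\eta$ on $B$ up to depth $k$, and a boolean query $\Psi$ on $B$. Suppose that the interval of $\Psi$ under $\eta$ alone is $[f_0,f_1]$ with $f_0<f_1$, and fix $\xi>0$. Given consistent frequencies $\theta$ that extend $\eta$ to the complete family of depth $k$ on $K$ items, it is \np-hard to distinguish the following cases.
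\begin{enumerate}
\item[(i)] The interval of $\Psi$ is $\set{f_0}$.
\item[(ii)] The interval of $\Psi$ is $[f_0,f_1]$, and the Maximum Entropy estimate of $\Psi$ is at least $f_1-\xi$.
\end{enumerate}
Under ETH, the cases cannot be distinguished in time $2^{o(K)}$. Under SETH, for every $0<\varepsilon<1$ there is $k_0$, depending only on $\varepsilon$, such that for $k\ge k_0$ they cannot be distinguished in time $O(2^{(1-\varepsilon)K})$.
\end{thm}
\begin{pf}
The distributions satisfying $\eta$ form a polytope. Let $\mu_0$ and $\mu_1$ now be vertices at which $\Psi$ has the probabilities $f_0$ and $f_1$, and let $G_0$ and $G_1$ be their supports. Being a vertex, $\mu_i$ is the only member of the polytope supported on $G_i$. By compactness there is $\rho>0$ such that every member $\mu$ with $\mu(G_1)\ge1-\rho$ gives $\Psi$ a probability of at least $f_1-\xi$.

Given a $(c,\Delta)$-formula with $n$ variables, add $d=\lceil(m+1)/\rho\rceil$ dummy variables, and apply Theorem~\ref{thr:core} to the resulting formula $R$. If $R$ is unsatisfiable, then $\mu_0$ is the only possible marginal, and (i) holds.

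If $R$ is satisfiable, then both $\mu_0$ and $\mu_1$ are possible, so the interval is $[f_0,f_1]$. Let $\mu$ be the marginal of the Maximum Entropy distribution. Comparing $\mu$ with $\mu_1$ in Theorem~\ref{thr:core}(c) gives
\[
\log\#R\le\entr\mu+\mu(G_1)\log(1+\#R)\le m+1+\mu(G_1)\log\#R.
\]
Since $\log\#R\ge d$, we get $1-\mu(G_1)\le(m+1)/d\le\rho$. Thus (ii) holds.

Here $k$, $m$, $d$ and the circuit sizes are constants, so the reduction takes polynomial time. It has $K=O(n)$. If Theorem~\ref{thr:core} is applied with $\varepsilon/4$ and $k\ge k_0$, it has $K\le(1+\varepsilon/4)n+O(1)$. The three claims follow as in the proof of Theorem~\ref{thr:max}.
\end{pf}

\begin{exmp}
Return to the items $a$, $b$, $c$ of the introduction, with $k=2$ and $\Psi=a\land b\land c$. The distribution $\mu_0$ is uniform on $\set{000,011,101,110}$, and $\mu_1$ is uniform on the other four vectors. Suppose that we are given consistent frequencies for all items and all pairs of items. It is \np-hard to tell whether they force the frequency of $abc$ to be $0$, or leave all of $[0,1/4]$ possible and give a Maximum Entropy estimate of at least $0.249$.
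\end{exmp}

\section{Connections to Related Work}
\label{sec:related}
The closest lower bounds are those of Tatti~\cite{tatti06complexity} and of Kaski, Mannila and Mohapatra~\cite{kaski26}. From the former we keep the plan of building frequencies that are always consistent and letting the query detect satisfiability. The latter prove that the exact minimum and maximum probability of a union are \np-hard to compute from consistent frequencies of itemsets of size at most two. Complementing the items turns a union into the negation of a conjunction. The theorems of both papers concern exact answers and itemsets of bounded size. Ours allow the depth to grow linearly with $K$, and for queries of at most $\delta K$ items they identify the attainable error and, at large depth, the base of the exponential.

If the promise of consistency is dropped, one can use the equivalence of membership and optimisation~\cite{gls88} to reduce satisfiability to consistency testing. That argument asks about vectors that may be inconsistent, so it does not apply directly to our problems.

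The quantity $W(m,k)$ comes from the work of Linial and Nisan~\cite{linial90} on approximate inclusion--exclusion, which was sharpened in~\cite{kahn96,bcwz99} and extended in~\cite{sherstov09}. Pairs such as $\mu_0,\mu_1$ are also studied under the name of bounded indistinguishability~\cite{bivw16}. Gao and Gao~\cite{gao26} prove lower bounds for algorithms that choose the intersections adaptively. In these results the obstacle is missing information. In our problems the input determines the answer, and the obstacle is computation.

Pavlov, Mannila and Smyth~\cite{pavlov03} fit Maximum Entropy models to the query items alone, and Tatti~\cite{tatti06safe} studies when a projection preserves the interval of a query. Theorem~\ref{thr:every} shows that it is hard to tell a projection that loses nothing from one that misses an exact answer.

The ingredients of Lemma~\ref{lem:hide} come from cryptography. Step~1 uses the secret sharing of Shamir~\cite{shamir79} and the multiplication property exploited in~\cite{bgw88}. Verifying a shared computation through partial views is the idea behind private circuits~\cite{isw03} and the zero-knowledge proofs of~\cite{ikos07}. The encoding of the blocks is the coset coding of Ozarow and Wyner~\cite{ozarow84}. Lemma~\ref{lem:mask} is the usual counting argument for sparse parity-check matrices~\cite{gallager62}. Broadbent and Grilo~\cite{broadbent22} used locally simulatable proofs to show that consistency of local density matrices is \textbf{QMA}-hard under Karp reductions.

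Our contribution lies in combining these tools so that almost nothing is lost. A group of $L$ clauses is verified by squared sums whose degree, measured in blocks, does not grow with $L$. Together with the short seed, this brings the cost down to $1+\varepsilon$ items per variable. Moreover, an itemset of size $k$ depends on at most $k$ query items, rather than on a multiple of $k$. This is why the gap is exactly $W(m,k)$.

\section{Conclusions}
We have shown that, under SETH and for $k_0\le k<m\le\delta K$, an algorithm for the maximal frequency has only two options in the worst case. It can accept the error of a formula that ignores every item outside the query, or it can spend nearly the $2^K$ time of the full linear program. The Maximum Entropy estimate obeys almost the same lower bound. All of these lower bounds follow from the construction in Theorem~\ref{thr:core}.

Two questions remain. For a small fixed depth, such as $k=2$ or $k=3$, we only obtain the bound $2^{\Omega(K)}$. What is the right base of the exponential there? Also, our construction spends most of the items outside the query. How does the running time needed for a given error change as the query grows to contain almost all of the items?

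\begin{thebibliography}{99}

\bibitem{bgw88}
M.~Ben-Or, S.~Goldwasser, A.~Wigderson, Completeness theorems for non-cryptographic fault-tolerant distributed computation, in: Proc. 20th STOC, 1988, pp.~1--10.

\bibitem{bivw16}
A.~Bogdanov, Y.~Ishai, E.~Viola, C.~Williamson, Bounded indistinguishability and the complexity of recovering secrets, in: Proc. CRYPTO, 2016.

\bibitem{broadbent22}
A.~Broadbent, A.~B. Grilo, QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge, SIAM J. Comput. 51 (2022). arXiv:1911.07782.

\bibitem{bcwz99}
H.~Buhrman, R.~Cleve, R.~de~Wolf, C.~Zalka, Bounds for small-error and zero-error quantum algorithms, in: Proc. 40th FOCS, 1999, pp.~358--368.

\bibitem{gallager62}
R.~G. Gallager, Low-density parity-check codes, IRE Trans. Inform. Theory 8 (1962) 21--28.

\bibitem{gao26}
A.~Gao, W.~Gao, A negative answer to Linial and Nisan's adaptive approximate inclusion--exclusion question and a sharp threshold for model pool selection, 2026. arXiv:2612.23797.

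\bibitem{gls88}
M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

\bibitem{hailperin65}
T.~Hailperin, Best possible inequalities for the probability of a logical function of events, Amer. Math. Monthly 72 (1965) 343--359.

\bibitem{ip01}
R.~Impagliazzo, R.~Paturi, On the complexity of $k$-SAT, J. Comput. System Sci. 62 (2001) 367--375.

\bibitem{ipz01}
R.~Impagliazzo, R.~Paturi, F.~Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512--530.

\bibitem{ikos07}
Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, A.~Sahai, Zero-knowledge from secure multiparty computation, in: Proc. 39th STOC, 2007, pp.~21--30.

\bibitem{isw03}
Y.~Ishai, A.~Sahai, D.~Wagner, Private circuits: Securing hardware against probing attacks, in: Proc. CRYPTO, 2003, pp.~463--481.

\bibitem{kahn96}
J.~Kahn, N.~Linial, A.~Samorodnitsky, Inclusion-exclusion: Exact and approximate, Combinatorica 16 (1996) 465--477.

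\bibitem{kaski26}
P.~Kaski, H.~Mannila, C.~K. Mohapatra, Optimal union probability interval is NP-hard, in: Proc. ESA, 2026. arXiv:2605.03556.

\bibitem{linial90}
N.~Linial, N.~Nisan, Approximate inclusion-exclusion, Combinatorica 10 (1990) 349--365.

\bibitem{ozarow84}
L.~H. Ozarow, A.~D. Wyner, Wire-tap channel II, AT\&T Bell Lab. Tech. J. 63 (1984) 2135--2157.

\bibitem{pavlov03}
D.~Pavlov, H.~Mannila, P.~Smyth, Beyond independence: Probabilistic models for query approximation on binary transaction data, IEEE Trans. Knowl. Data Eng. 15 (2003) 1409--1421.

\bibitem{shamir79}
A.~Shamir, How to share a secret, Comm. ACM 22 (1979) 612--613.

\bibitem{sherstov09}
A.~A. Sherstov, Approximate inclusion-exclusion for arbitrary symmetric functions, Comput. Complexity 18 (2009) 219--247.

\bibitem{tatti06complexity}
N.~Tatti, Computational complexity of queries based on itemsets, Inform. Process. Lett. 98 (2006) 183--187.

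\bibitem{tatti06safe}
N.~Tatti, Safe projections of binary data sets, Acta Inform. 42 (2006) 617--638.

\end{thebibliography}
\end{document}
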